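# THE PRICE OF A BOUNDED ACTOR: A SHARP DISCOUNT THRESHOLD UNDER BOLTZMANN ACTION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded Actor-Critic (AC) stores a moving average of temporal-difference errors in its actor, rather than their sum. Under Boltzmann action selection, for which it was designed, bounded actor values mean that the policy never becomes greedy. This paper determines what that costs. With discount factor $\lambda$ and at most $m$ actions per state, the algorithm converges with probability one on every communicating Markov decision process (MDP) if and only if $(m-1)(1+\lambda)\le(1-\lambda)e^{2/\lambda}$. Otherwise, there is a four-state MDP with a unique equilibrium on which it converges with probability zero. The exact worst-case loss of the policy delivered by a convergent run is also found, and it is linear in $1/(1-\lambda)$. Without convergence, the worst-case loss is shown to be quadratic in $1/(1-\lambda)$.

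## 1 INTRODUCTION

Reinforcement Learning computes policies for Markov decision processes (MDPs) from simulated transitions, without using the transition probabilities (Bertsekas and Tsitsiklis 1996). In the Actor-Critic (AC) of Barto et al. (1983), a critic estimates the values of the states, and an actor adds up the critic's temporal-difference (TD) errors for each action. These sums can grow without bound. Lawhead and Gosavi (2019) replaced them by moving averages and tested the resulting *bounded* AC under Boltzmann action selection. Gosavi (2020) then sketched a convergence argument for $\epsilon$-greedy selection, leaving the Boltzmann version with numerical evidence only.

The growth of the classical actor serves a purpose: it is what makes a Boltzmann policy greedy. A bounded actor explores forever, and its critic includes the cost of that exploration. It is therefore natural to ask what boundedness costs. One might expect a small bias and nothing else. The answer has three parts.

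- With discount factor $\lambda$ and at most $m$ actions per state, the algorithm converges on every communicating MDP exactly when
$$m-1\le \frac{1-\lambda}{1+\lambda}\,e^{2/\lambda}. \tag{1}$$
When (1) fails, there is a four-state MDP on which the algorithm almost surely fails to converge, from any initial values.
- A convergent run delivers a policy that loses at most $\lambda W_m/(1-\lambda)$, where $W_me^{W_m}=(m-1)/e$. This bound is exact.
- The algorithm's own oscillations can raise the loss to order $(1-\lambda)^{-2}$, and no further.

Section 2 gives the notation and reviews earlier work. Section 3 states the algorithm, and Section 4 evaluates the constants. The theorems and their proofs are in Section 5, and Section 6 concludes.

## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

- $\mathscr S$: the finite set of states
- $\mathscr A(i)$: the actions in state $i$, with $|\mathscr A(i)|\le m$ and $m\ge2$
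- $p(i,a,j)$, $r(i,a,j)$, $\bar r(i,a)$: the transition probability, reward, and expected reward
- $\lambda\in(0,1)$: the discount factor
- $V^d$, $V^*$: the value function of a deterministic policy $d$, and the optimal value function
- $q_V(i,a)=\bar r(i,a)+\lambda\sum_jp(i,a,j)V(j)$: the action value implied by a vector $V$
- $\delta_V(i,a)=q_V(i,a)-V(i)$: the expected TD error
- $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_1$: the Euclidean, maximum, and $\ell_1$ norms

Every MDP is assumed to be *communicating*: each state can be reached from each other state under some choice of actions.

The *gap* of action $a$ in state $i$ is $V^*(i)-q_{V^*}(i,a)$, and the *loss* of a policy $d$ is $\|V^*-V^d\|$. If the largest gap of an action used by $d$ is $g$, then the loss of $d$ lies between $g$ and $g/(1-\lambda)$. "With probability one" is abbreviated to *wp1*.

### 2.2 The Boltzmann Operator

Define
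$$B(x)=\frac{\sum_ax_ae^{x_a}}{\sum_ae^{x_a}},\qquad TV(i)=B\big(q_V(i,\cdot)\big).$$
A solution of $TV=V$ is called an *equilibrium*. It is the value function of the Boltzmann policy that it induces.

Let $\Gamma(y)=\log\frac{(m-1)(1+y)}{1-y}$. The function $y\Gamma(y)$ increases from $0$ to $\infty$ on $(0,1)$. Three constants can therefore be defined by
$$\lambda_m\Gamma(\lambda_m)=2,\qquad L=1/\lambda_m,\qquad W_me^{W_m}=(m-1)/e,$$
with $\lambda_m\in(0,1)$. Inequality (1) says that $\lambda\le\lambda_m$.

### 2.3 Literature Review

Konda and Borkar (1999) analyzed the classical AC with its actor projected onto an interval. Bhatnagar et al. (2023) did so with the actor on the faster timescale, which is the ordering used here. In both works, near-optimality comes from making the interval large.

The closest earlier work concerns the operator $T$. Littman (1996) observed that $B$ is not a non-expansion. Asadi and Littman (2017) gave an MDP with several equilibria and reported unstable simulations of SARSA. Equilibria always exist (de Farias and Van Roy 2000). Perkins and Precup (2002) proved convergence of a related scheme when the policy depends weakly enough on the values, which requires a high temperature relative to the rewards. Song et al. (2019) and Pan et al. (2020) bounded the asymptotic distance of the iterates of $T$ from $V^*$, the latter by $(\log m)/(1-\lambda)$. Adding the policy's entropy to the critic's target replaces $B$ by a non-expansion (Nachum et al. 2017), but the bounded AC has no such term.

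Recent counterexamples for other algorithms rely on function approximation (Mehta and Meyn 2026) or on greedy improvement with Monte Carlo returns (Chen 2026; Oliviers and Vinnicombe 2026).

For greedy policies, the extra factor $1/(1-\lambda)$ between value error and loss is classical (Singh and Yee 1994). It is attained in approximate value iteration when the errors are chosen adversarially (Bertsekas and Tsitsiklis 1996; Scherrer and Lesner 2012). The self-loop actions of Section 5.6 are borrowed from those examples, but here the algorithm generates the errors itself.

The threshold (1), the almost sure failure above it, and the matching loss bounds appear to be new.

## 3 BOUNDED ACTOR-CRITIC WITH BOLTZMANN SELECTION

- Inputs: Initial values $P_0$ and $V_0$, an initial state, and learning rates $\alpha_k,\beta_k\in[0,1]$.
- Loop over $k=0,1,\dots$
  - In the current state $i=i_k$, select action $a$ with probability proportional to $\exp P_k(i,a)$. Observe the next state $j$, and let $\mathrm{TD}_k=r(i,a,j)+\lambda V_k(j)-V_k(i)$.
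  - Actor's update: $P_{k+1}(i,a)=(1-\alpha_k)P_k(i,a)+\alpha_k\mathrm{TD}_k$.
  - Critic's update: $V_{k+1}(i)=V_k(i)+\beta_k\mathrm{TD}_k$.
  - All other entries are unchanged.
- Outputs: The policy delivered at iteration $k$ is any $d_k$ with $d_k(i)\in\arg\max_aP_k(i,a)$.

Both updates are convex combinations, so the iterates stay in a deterministic bounded set. Using a temperature $\vartheta$ amounts to dividing the rewards and initial values by $\vartheta$. This leaves (1) unchanged and multiplies the loss bounds by $\vartheta$.

The learning rates are deterministic and eventually positive. They are assumed throughout to satisfy two conditions.

**Condition 1.** $b_k:=\beta_k/\alpha_k\to0$, and $\alpha_k=O(k^{-\rho})$ for some $\rho>1/2$.

**Condition 2.** $\beta_k$ is non-increasing, and both $\alpha_{k+1}/\alpha_k$ and $\beta_{k+1}/\beta_k$ equal $1+O(\beta_k)$.

These conditions cover the rates $\alpha_k=(\log k)/k$ and $\beta_k=5/(k+10)$ of Gosavi (2020). They also cover $\alpha_k=k^{-\rho}$ and $\beta_k=k^{-\rho'}$ with $1/2<\rho<\rho'\le1$. They imply
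$$0\le \frac1{\beta_{k+1}}-\frac1{\beta_k}=O(1),\qquad \sum_k\beta_k=\infty,\qquad \frac{\alpha_k^2}{\beta_k}=O(k^{1-2\rho}). \tag{2}$$

## 4 NUMERICAL VALUES

Table 1 is computed from the definitions in Section 2.2. As $m\to\infty$, one has $\lambda_m\sim2/\log m$ and $W_m\sim\log m$.

Table 1: The discount threshold and the loss constant.

| $m$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\lambda_m$ | 0.834 | 0.753 | 0.703 | 0.572 | 0.372 |
| $W_m$ | 0.278 | 0.463 | 0.604 | 1.101 | 2.629 |

The test problem of Gosavi (2020) has $m=2$ and $\lambda=0.8$, so it lies just inside the region of convergence. Its two suboptimal actions have gaps $52.6$ and $92.3$, far above $\lambda W_2/(1-\lambda)\approx1.11$. By the theorems below, the Boltzmann version converges on that problem and delivers the optimal policy. At the same discount factor, three actions per state are enough for almost sure non-convergence on another MDP.

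## 5 CONVERGENCE PROPERTIES

One standard result of the ordinary differential equation (ODE) method is needed (Benaïm 1999, Sections 4 and 5; Borkar 2009, Chapter 2).

**Theorem 1** Let $F$ be locally Lipschitz, and let a bounded sequence satisfy $X_{k+1}=X_k+\beta_k[F(X_k)+\xi_k+o(1)]$ wp1. Suppose that $\xi_k$ is a bounded martingale difference, $\sum\beta_k=\infty$, and $\sum\beta_k^2<\infty$. Then, wp1, the set of limit points of $X_k$ is compact, and each of its points lies on a solution of $\dot X=F(X)$ that stays in the set for all real times.

The main results follow. They hold for all initial values and all learning rates satisfying Conditions 1 and 2. The MDPs constructed depend on neither.

**Theorem 2**

(a) If $\lambda\le\lambda_m$, every MDP has a unique equilibrium $\bar V$, and $(V_k,P_k)\to(\bar V,\delta_{\bar V})$ wp1.

(b) If $\lambda>\lambda_m$, there is an MDP with four states, $m$ actions per state, positive transition probabilities, and a unique equilibrium, on which wp1 neither $V_k$ nor $P_k$ converges.

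**Theorem 3** Let $\Delta=\lambda W_m/(1-\lambda)$.

(a) Wp1, for all large $k$, every action of $d_k$ has gap at most $\Delta$. Hence $d_k$ has loss at most $\Delta/(1-\lambda)$, and it is optimal if all positive gaps exceed $\Delta$.

(b) Wp1 on the event that $V_k$ converges, $d_k$ has loss at most $\Delta$ for all large $k$. Conversely, for every $\lambda$ and every $g\in(0,\Delta)$, there is an MDP on which wp1 the algorithm converges and $d_k$ uses an action of gap $g$ for all large $k$.

(c) There is an absolute constant $c_*>0$ with the following property. For every $\lambda$ close enough to $1$, there is an MDP with eight states and two actions per state on which, wp1, the loss of $d_k$ is at least $c_*/(1-\lambda)^2$ for infinitely many $k$.

In the proofs, $c$ and $C$ denote positive deterministic constants that may change from line to line.

### 5.1 Two Sharp Inequalities

**Lemma 1** Let $x$ have at most $m$ coordinates.

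(a) $0\le\max_ax_a-B(x)\le W_m$. The upper bound is attained at $(W_m+1,0,\dots,0)\in\mathbb R^m$.

(b) $\|\nabla B(x)\|_1\le L$. Equality holds only if $x$ equals $x^\circ=(2L,0,\dots,0)\in\mathbb R^m$, up to order and an additive constant. At $x^\circ$, one has $\partial_1B-\sum_{a\ge2}\partial_aB=L$.

The maximization in (a) is familiar from logit pricing (Li and Huh 2011). For $m=2$, part (b) amounts to the known maximal slope, about $1.1$, of the sigmoid-weighted linear unit (Elfwing et al. 2018).

*Proof.* (a) Put $g_a=\max_bx_b-x_a\ge0$. One $g_a$ is zero, and $(g-W_m)e^{-g}$ is maximized at $g=W_m+1$. Hence
$$\sum_a(g_a-W_m)e^{-g_a}\le-W_m+(m-1)e^{-W_m-1}=0,$$
with equality at the stated vector.

(b) Let $\pi_a\propto e^{x_a}$ be the Boltzmann probabilities. Then $\partial_aB=\pi_a(1+x_a-B)$, and these derivatives sum to $1$. If none is negative, the norm is $1<L$.

Now take any nonempty proper subset $N$ of the coordinates, and write $\pi(N)=(1-y)/2$. Let $g$ be the conditional mean of $x$ outside $N$ minus its conditional mean on $N$. Direct substitution gives
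$$\sum_{a\notin N}\partial_aB-\sum_{a\in N}\partial_aB=y+\tfrac12(1-y^2)g. \tag{3}$$
Since $x_a=\log\pi_a+\text{constant}$,
$$g=\log\frac{1+y}{1-y}+H_N-H_{N^c}\le\Gamma(y),$$
where $H_N$ and $H_{N^c}$ are the entropies of the two conditional distributions. Equality holds exactly when $N$ consists of $m-1$ equal coordinates.

The function $y+\frac12(1-y^2)\Gamma(y)$ is below $1$ wherever $\Gamma\le0$. Its derivative is $2-y\Gamma(y)$. Where $\Gamma>0$, this is positive for $y<\lambda_m$ and negative for $y>\lambda_m$. The unique maximum is therefore at $y=\lambda_m$, where $\Gamma=2L$ and the value is $\lambda_m+(1-\lambda_m^2)L=L$.

Taking $N$ to be the set of negative derivatives proves the bound and the equality condition. Taking $x=x^\circ$ and $N=\{2,\dots,m\}$ in (3) proves the last claim. □

### 5.2 Reduction to an ODE

For an actor table $P$, the Boltzmann policy induces an irreducible chain. Let $\mu_P(i,a)$ and $\mu_P(i)$ be its stationary state-action and state frequencies. They are positive and smooth in $P$. Write $e=P-\delta_V$ for the actor's error, and put
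$$f(V,e)(i)=\sum_a\mu_{\delta_V+e}(i,a)\,\delta_V(i,a).$$
The relevant ODE is $\dot V=F(V)$, where
$$F(V)(i)=f(V,0)(i)=\mu_{\delta_V}(i)\,\big[TV(i)-V(i)\big]. \tag{4}$$

**Lemma 2** Wp1, $e_k=o(\sqrt{b_k})$, and the set $\Omega$ of limit points of $V_k$ satisfies the conclusion of Theorem 1 for the field (4).

*Proof.* **Removing the Markov noise:** The Poisson equation is used, as in Benveniste et al. (1990). Let $\theta=(V,P)$, and let $H(\theta,i,a,j)$ be smooth in $\theta$, with stationary mean $\bar H(\theta)$. By irreducibility, there is a function $h(\theta,i)$, smooth in $\theta$, such that
$$H(\theta_k,i_k,a_k,i_{k+1})-\bar H(\theta_k)+h(\theta_k,i_{k+1})-h(\theta_k,i_k) \tag{5}$$
has mean zero given the history $\mathscr F_k$ up to $i_k$.

Apply this to the critic's increment divided by $\beta_k$, and to the actor's increment divided by $\alpha_k$. Call the resulting functions $h,h'$, and call the bounded martingale differences (5) $\xi_k,\xi_k'$. Put
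$$\hat V_k=V_k+\beta_kh(\theta_k,i_k),\qquad \hat P_k=P_k+\alpha_kh'(\theta_k,i_k).$$
Since $\theta_{k+1}-\theta_k=O(\alpha_k)$, Condition 2 gives
$$\hat V_{k+1}-\hat V_k=\beta_k\big[f(V_k,e_k)+\xi_k+O(\alpha_k)\big], \tag{6}$$
$$\hat P_{k+1}-\hat P_k=\alpha_k\big[-\mu_{P_k}\circ e_k+\xi_k'+O(\alpha_k)\big], \tag{7}$$
where $\circ$ is the entrywise product. Let $\hat e_k=\hat P_k-\delta_{\hat V_k}=e_k+O(\alpha_k)$.

**The actor's error:** Fix $(i,a)$ and put $X_k=\hat e_k(i,a)/\sqrt{b_k}$. By (2), $\alpha_k=o(\sqrt{b_k})$. Equations (6) and (7) therefore give, for large $k$,
$$X_{k+1}=(1-c_k\alpha_k)X_k+\nu_k+o(\alpha_k).$$
Here $c\le c_k\le2$, and $\nu_k$ is a martingale difference with $\nu_k^2\le C\alpha_k^2/b_k\le C\alpha_kk^{1-2\rho}$.

Fix $\eta>0$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales yield
$$\Pr\Big(\Big|\sum_{k=n}^{l}\nu_k\Big|>\eta+\eta\sum_{k=n}^{l}\alpha_k\ \text{ for some } l\ge n\Big)\le2\exp\big(-2\eta^2n^{2\rho-1}/C\big).$$
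By the Borel-Cantelli lemma, this event occurs for only finitely many $n$.

While $X_k\ge3\eta/c$, its increment apart from $\nu_k$ is at most $-2\eta\alpha_k$ for large $k$. So $X_k$ falls below that level, and its late excursions exceed the level by at most $\eta+o(1)$. The same applies to $-X_k$. Since $\eta$ is arbitrary, $X_k\to0$, and hence $e_k=o(\sqrt{b_k})$.

It follows that $f(V_k,e_k)=F(\hat V_k)+o(1)$, so Theorem 1 applies to (6). □

Two consequences will be used repeatedly.

- **(E)** If $V\in\Omega$ maximizes or minimizes the coordinate $V(i)$ over $\Omega$, then $TV(i)=V(i)$. Indeed, that coordinate has zero derivative along the solution through $V$.
- **(G)** Every policy delivered infinitely often is greedy for $q_V$ at some $V\in\Omega$. An action that is strictly greedy at some $V\in\Omega$ is delivered infinitely often. Both statements follow from $e_k\to0$.

### 5.3 Convergence and the Upper Bounds

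Let $\mathscr I=\{V:\ V^*-W_m/(1-\lambda)\le V\le V^*\}$.

*Proof of Theorem 2(a).* By Lemma 1(a), $T$ maps $\mathscr I$ into itself. Brouwer's theorem gives an equilibrium $\bar V$. Next,
$$\|TV-TV'\|<\|V-V'\|\quad\text{whenever } V\ne V'. \tag{8}$$
To see this, fix $i$. The vector $q_V(i,\cdot)-q_{V'}(i,\cdot)$ has norm at most $\lambda\|V-V'\|$. If it is a constant vector, $B$ changes by that constant. Otherwise, the segment from $q_{V'}(i,\cdot)$ to $q_V(i,\cdot)$ meets the equality set of Lemma 1(b) in finitely many points. Then $B$ changes by strictly less than $\lambda L\|V-V'\|\le\|V-V'\|$. This proves (8), and hence uniqueness.

Choose $V\in\Omega$ and $i$ to maximize $|V(i)-\bar V(i)|$. By (E), $|TV(i)-T\bar V(i)|=\|V-\bar V\|$, so (8) forces $V=\bar V$. Thus $\Omega=\{\bar V\}$, and $P_k\to\delta_{\bar V}$ by Lemma 2. □

*Proof of Theorem 3(a).* Let $M$ and $M'$ be the maxima of $V(i)-V^*(i)$ and $V^*(i)-V(i)$ over $V\in\Omega$ and $i\in\mathscr S$. By (E) and Lemma 1(a), $M\le\lambda M$ and $M'\le\lambda M'+W_m$. Hence $\Omega\subset\mathscr I$, for every $\lambda$.

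If $d$ is greedy at $V\in\mathscr I$, then
$$q_{V^*}(i,d(i))\ge q_V(i,d(i))=\max_aq_V(i,a)\ge V^*(i)-\Delta. \tag{9}$$
There are finitely many policies, so (G) completes the proof. □

*Proof of Theorem 3(b).* If $\Omega=\{V\}$, then $TV=V$ by (E). A greedy policy $d$ therefore satisfies $q_V(i,d(i))\ge V(i)$ for every $i$. Iterating the monotone Bellman operator of $d$ gives $V^d(i)\ge q_V(i,d(i))$. By (9), the loss is at most $\Delta$.

For the converse, take three states.

- In state 0, one action leads to state 1 with reward $0$. The other leads to state 2 with reward $-g$.
- State 1 has $m$ actions. One has reward $0$, and the others have reward $-(W_m+1)$.
- State 2 has one action, with reward $0$.

Every action in states 1 and 2 stays put with probability $1-\zeta$ and moves to state 0 otherwise. Here $V^*=0$, and the second action in state 0 has gap $g$.

Let $\zeta>0$ satisfy $\lambda(1+\zeta)<1$. Since $1/\lambda_2<2$, the operator $T$ is a contraction in the norm $\max\{|V(0)|/2,|V(1)|,|V(2)|\}$. The argument for Theorem 2(a), in this norm, gives $V_k\to\bar V$. By Lemma 1(a),
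$$\bar V(2)-\bar V(1)=\frac{W_m}{1-\lambda+\lambda\zeta}.$$
For small $\zeta$, this difference exceeds $g/\lambda$. The second action in state 0 is then strictly greedy at $\bar V$. □

### 5.4 A Four-State Ring

Let $\lambda>\lambda_m$. For a small $\gamma>0$, put
$$p_0=(1+\gamma)\lambda_m/\lambda,\qquad p_1=\tfrac12(1-\lambda_m/\lambda),$$
so that $p_0+p_1<1$. The states are $0,1,2,3$, taken modulo 4.

- Action 1 earns $2L-B(x^\circ)$. It moves from $i$ to $i$ with probability $p_0$, and to $i+1$ with probability $p_1$.
- Actions $2,\dots,m$ earn $-B(x^\circ)$. They move from $i$ to $i+2$ with probability $p_0$, and to $i+3$ with probability $p_1$.
- With the remaining probability, every action moves to a uniformly chosen state.

The design uses the negative derivatives of $B$. A higher value at state $i+2$ makes the inferior actions in state $i$ more likely, and this lowers the value of state $i$. The moves of probability $p_1$ turn the resulting instability into a rotation.

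Define
$$u=u(V)=\big(V(0)-V(2),\ V(1)-V(3)\big),\qquad s=\big(V(0)+V(2),\ V(1)+V(3)\big).$$

**Lemma 3** For small $\gamma$, the only equilibrium of the ring is $V=0$. On bounded sets, the ODE satisfies
$$\dot u=\frac14\begin{pmatrix}\gamma&\lambda Lp_1\\-\lambda Lp_1&\gamma\end{pmatrix}u+O(|u||V|),\qquad \langle s,\dot s\rangle\le-\frac{1-\lambda}4|s|^2+O(|u|). \tag{10}$$

*Proof.* Write $u=(u_0,u_1)$, and put
$$z_0=\lambda(p_0u_0+p_1u_1),\qquad z_1=\lambda(p_0u_1-p_1u_0),\qquad z_{i+2}=-z_i.$$
Let $y_i$ be $\lambda$ times the average of the expected next values under actions 1 and 2. Then $y_{i+2}=y_i$, and $2(y_0,y_1)=\lambda Ms$ for a symmetric stochastic matrix $M$. Moreover,
$$TV(i)=y_i+\psi(z_i),\qquad \psi(z)=B\big(2L+\tfrac z2,-\tfrac z2,\dots,-\tfrac z2\big)-B(x^\circ).$$
In particular, $T0=0$.

Let $\phi(z)=\psi(z)-\psi(-z)$. By Lemma 1(b), $\phi'(0)=L$ and $|\phi(z)|\le L|z|$. Explicitly,
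$$\phi(z)=z(1-n_+-n_-)+2L(n_--n_+),\qquad n_\pm=\frac{m-1}{e^{2L\pm z}+m-1}.$$
Since $2L=\Gamma(\lambda_m)>\log(m-1)$, one has $n_++n_-<1$. Thus $\phi$ is odd, bounded, and positive for $z>0$.

At an equilibrium, $u_j=\phi(z_j)$ for $j=0,1$, and therefore $|z_j|\le\sup\phi$. It follows that $u_j=t_jz_j$ with $t_*\le t_j\le L$, where $t_*>0$ depends only on $m$. This homogeneous linear system for $u$ has determinant
$$(1-\lambda p_0t_0)(1-\lambda p_0t_1)+\lambda^2p_1^2t_0t_1\ \ge\ -\gamma+\lambda^2p_1^2t_*^2,$$
because each bracket lies in $[-\gamma,1]$. For small $\gamma$ the determinant is positive, so $u=0$. Then $\|V\|=\|TV\|\le\lambda\|V\|$, so $V=0$.

The Boltzmann policy at $\delta_V$ depends only on $u$. At $u=0$, its chain is invariant under rotation. Hence $\mu_{\delta_V}(i)=1/4+O(|u|)$. Substitution in (4) gives
$$\dot u_j=\tfrac14[\phi(z_j)-u_j]+O(|u||V|),\qquad \dot s=\tfrac14(\lambda M-I)s+O(|u|).$$
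Since $\lambda Lp_0=1+\gamma$, these imply (10). □

### 5.5 Escape with Probability One

Single-timescale stochastic approximation avoids unstable points when the noise is nondegenerate (Pemantle 1990; Brandière and Duflo 1996). Here the critic is also perturbed by the faster actor, so a direct proof is given. It follows Pemantle's two-step plan, after a change of variables of the kind used by Konda and Tsitsiklis (2004).

Consider any MDP containing four *ring states* $0,1,2,3$ with a common action set, and suppose that the following holds.

**(H1) Symmetry.** For ring states $i$, one has $\delta_V(i,\cdot)=\delta_V(i+2,\cdot)$ whenever $u(V)=0$. Also, $\mu_P(i,\cdot)=\mu_P(i+2,\cdot)$ whenever $P(0,\cdot)=P(2,\cdot)$ and $P(1,\cdot)=P(3,\cdot)$.

Let $w=w(e)$ list the differences $e(i,a)-e(i+2,a)$ for $i=0,1$. By (H1), $u(f(V,e))$ and the differences $\mu(i,a)-\mu(i+2,a)$ vanish when $u=w=0$, where $\mu=\mu_{\delta_V+e}$. Taylor's formula with integral remainder then gives, on bounded sets,
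$$u(f(V,e))=A(V)u+N(V)w+O\big(|e|(|u|+|w|)\big),$$
$$w(\mu\circ e)=D(V)w+O\big(|e|(|u|+|w|)\big). \tag{11}$$
The matrices $A$ and $N$ are smooth, and $D$ is diagonal with entries $\mu_{\delta_V}(i,a)>0$. Where $u=0$, the matrix $A(V)$ is the derivative of $\dot u$ with respect to $u$. Put $G=ND^{-1}$.

Let $Z$ be a compact subset of $\{u=0\}$ with two further properties.

**(H2) Repulsion.** The symmetric part of $A(V)$ is positive definite on $Z$.

**(H3) Noise.** In each ring state $i$, actions 1 and 2 have deterministic rewards differing by $2L$, and both return to $i$ with positive probability. For $V\in Z$ and $a=1,2$,
$$|G(V)|\,\Big|V(i)-\sum_jp(i,a,j)V(j)\Big|\le L/4,$$
where $|G|$ is the operator norm. Every other state has an action that leads to the ring.

**Lemma 4** Under (H1)–(H3), the event $\operatorname{dist}(V_k,Z)\to0$ has probability zero.

*Proof.* Fix a small $\eta>0$, and then a large $n$. Let $\tau$ be the first $k\ge n$ with $|e_k|>\eta\sqrt{b_k}$ or $\operatorname{dist}(V_k,Z)>\eta$. All estimates below are for $n\le k<\tau$, and $\mathsf E_k$ denotes expectation given $\mathscr F_k$.

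**Change of variables:** Put $u_k=u(\hat V_k)$, $w_k=w(\hat e_k)$, and
$$R_k=\eta\sqrt{b_k}\,(|u_k|+|w_k|)+\alpha_k.$$
By (H1), $w(\delta_V)=Ju(V)$ for a constant matrix $J$. For large $k$, one has $b_k\le\eta\sqrt{b_k}$. Equations (6), (7), and (11) therefore give
$$u_{k+1}-u_k=\beta_k\big[A_ku_k+N_kw_k+u(\xi_k)+O(R_k)\big],$$
$$w_{k+1}-w_k=\alpha_k\big[-D_kw_k+\xi_k''+O(R_k)\big]. \tag{12}$$
Here $\xi_k''=w(\xi'_k)-b_kJu(\xi_k)$, and the matrices are evaluated at $V_k$.

Define $x_k=u_k+b_kG_kw_k$. The terms $N_kw_k$ cancel in its increment, and $b_{k+1}G_{k+1}-b_kG_k=O(b_k\beta_k)$. Hence
$$x_{k+1}-x_k=\beta_k\big[A_kx_k+\chi_k+O(R_k)\big],\qquad \chi_k=u(\xi_k)+G_k\xi_k'', \tag{13}$$
where $\chi_k$ is a bounded martingale difference.

**The noise is nondegenerate:** Suppose that $i_k=i$ is a ring state. Compare the two outcomes in which action 1 or action 2 is selected and the next state is $i$. Both have conditional probability bounded below, and they differ only in the first term of (5).

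The two values of $u(\xi_k)$ differ by a vector of length $2L$. In each outcome, the actor's increment divided by $\alpha_k$ is
$$\lambda\Big[V_k(i)-\sum_jp(i,a,j)V_k(j)\Big]-e_k(i,a).$$
By (H3), the two values of $\chi_k$ differ by at least $L$ when $\eta$ is small and $n$ is large. Thus there is a constant $\kappa>0$ with $\mathsf E_k|\chi_k|^2\ge4\kappa$ at ring states.

**A function with positive drift:** Expand the squares in (12) and (13). Use (H2), Young's inequality, $\beta_kb_k=\alpha_kb_k^2$, $\alpha_k^2=o(\beta_k)$, and
$$R_k^2\le C\eta^2b_k(|x_k|^2+|w_k|^2)+C\alpha_k^2.$$
With $c$ and $C$ independent of $\eta$, this gives
$$\mathsf E_k|x_{k+1}|^2-|x_k|^2\ge c\beta_k|x_k|^2+\tfrac12\beta_k^2\,\mathsf E_k|\chi_k|^2-C\eta^2\alpha_kb_k^2|w_k|^2-o(\beta_k^2),$$
$$\mathsf E_k\big[b_{k+1}^2|w_{k+1}|^2\big]-b_k^2|w_k|^2\le-c\alpha_kb_k^2|w_k|^2+o(\beta_k)|x_k|^2+C\beta_k^2.$$
Define
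$$Y_k=|x_k|^2-\eta b_k^2|w_k|^2+\kappa\beta_k^2\,\mathbf 1\{i_k\text{ is a ring state}\}.$$
At a ring state, the variance term and the indicator together contribute at least $\kappa\beta_k^2$ to the drift of $Y_k$. At any other state, the indicator contributes at least $c\beta_k^2$ by (H3). Once $\eta$ is fixed small enough, and with new constants,
$$\mathsf E_kY_{k+1}-Y_k\ge c\big(\beta_k|x_k|^2+\alpha_kb_k^2|w_k|^2+\beta_k^2\big). \tag{14}$$
Equations (12) and (13) also give $|Y_{k+1}-Y_k|\le C\beta_k(|x_k|+b_k|w_k|+\beta_k)$. Consequently, for some constant $C_0$,
$$|Y_{k+1}-Y_k|\le C_0\beta_k,\qquad (Y_{k+1}-Y_k)^2\le C_0\beta_k\,(\mathsf E_kY_{k+1}-Y_k). \tag{15}$$

**The level $\beta_k$ is reached infinitely often:** Since $Y_k\ge-\eta b_k^2|w_k|^2$, relations (2) and (14) give
$$\mathsf E_k\frac{Y_{k+1}}{\beta_{k+1}}-\frac{Y_k}{\beta_k}\ge c\beta_k+(cb_k-Cb_k^2)|w_k|^2\ge c\beta_k.$$
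Start the process $Y_k/\beta_k$ at any time $l\ge n$. Stop it at $\tau$ or when it is first at least $1$. By (15), the stopped process is bounded above. Since $\sum\beta_k=\infty$, it must stop wp1. Therefore $Y_k\ge\beta_k$ infinitely often, wp1 on $\{\tau=\infty\}$.

**Each such visit gives a chance of escape:** The inequality $e^{-t}\le1-t+t^2$ holds for $|t|\le1$. Together with (15) and the monotonicity of $\beta_k$, it shows that $\exp[-Y_{k\wedge\tau}/(C_0\beta_l)]$ is a supermartingale for $k\ge l$.

Let $\mathscr E_n=\{\tau=\infty,\ Y_k\to0\}$. By Fatou's lemma,
$$\Pr(\mathscr E_n\mid\mathscr F_l)\le e^{-1/C_0}\quad\text{on }\{l<\tau,\ Y_l\ge\beta_l\}.$$
On $\mathscr E_n$, this bound applies for infinitely many $l$. Yet Lévy's zero-one law says that $\Pr(\mathscr E_n\mid\mathscr F_l)\to1$ wp1 on $\mathscr E_n$. Hence $\Pr(\mathscr E_n)=0$.

By Lemma 2, the event $\operatorname{dist}(V_k,Z)\to0$ is contained in the union of the $\mathscr E_n$ over large $n$, up to a null set. □

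*Proof of Theorem 2(b).* The ring satisfies (H1), because it is invariant under $i\mapsto i+2$. With $Z=\{0\}$, property (H2) follows from (10), and (H3) is immediate.

If $V_k$ converges, its limit is an equilibrium by (E), and so equals $0$ by Lemma 3. By Lemma 4, this has probability zero.

If $P_k$ converges, then so does $\delta_{V_k}$. The affine map $V\mapsto\delta_V$ is injective because $\lambda<1$, so $V_k$ converges too. This event therefore also has probability zero. □

The same threshold governs uniqueness. If $p_1$ is replaced by $0$, the equation $u_0=\phi(\lambda p_0u_0)$ has a positive root, since its right side is bounded and has slope $1+\gamma$ at zero. The remaining equations for $s$ are linear and invertible. Thus *every MDP has a unique equilibrium if and only if (1) holds*, which locates exactly the phenomenon found by Asadi and Littman (2017).

### 5.6 Oscillation Costs a Factor of the Horizon

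*Proof of Theorem 3(c).* **Construction:** Fix the ring with $m=2$ and discount factor $\lambda_0=0.9>\lambda_2$. Denote its transition law by $p^0$ and its field (4) by $F^0$. Its rewards have absolute value less than $3$. For $\lambda\ge\lambda_0$, put
$$\sigma=\frac{1-\lambda}{1-\lambda_0},\qquad \varepsilon=\frac{\sigma\lambda_0}{\lambda}\in(0,1].$$

The new MDP has discount factor $\lambda$, the four ring states with their old rewards, and four *side states* $0',1',2',3'$.

- From a ring state, the chain moves with probability $\zeta>0$ to a uniformly chosen side state. Otherwise, it follows $p^0$ with probability $\varepsilon$ and stays put with probability $1-\varepsilon$. This insertion of self-loops is the transformation of Schweitzer (1971).
- In side state $i'$, the action *leave* earns $0$ and moves to ring state $i$. The action *stay* earns $-g$ and remains in $i'$.

The number $g\ge3$ will depend only on $\lambda$. The number $\zeta$ is chosen last, so terms $O(\zeta)$ may depend on $\lambda$. Since $0\le V^*\le3/(1-\lambda)$, every $V\in\mathscr I$ has $\|V\|\le3/(1-\lambda)$.

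Let $v$ be $\sigma$ times the ring part of $V$, so that $\|v\|\le30$ on $\mathscr I$. At $\zeta=0$, the identities $\lambda\varepsilon=\sigma\lambda_0$ and $1-\lambda(1-\varepsilon)=\sigma$ show that the expected TD errors on the ring are those of the original ring at $v$. The inserted self-loops do not change stationary frequencies. So, at $\zeta=0$, the ring part of $F(V)$ is $F^0(v)$.

The chain still has a single recurrent class at $\zeta=0$. All frequencies are therefore jointly smooth in $(\zeta,P)$ down to $\zeta=0$, and those of the side states are $O(\zeta)$.

**The limit set leaves $\{u=0\}$:** Watch the chain only while it is on the ring. A side excursion then acts as a uniform jump, whatever the policy in the side states. The side values also contribute the same term to every expected TD error on the ring. Hence (H1) holds.

Suppose that $\Omega\subset\{u=0\}$. On this subspace, $TV(i)=\lambda\sum_jp(i,1,j)V(j)$ for ring states $i$. Applying (E) to the ring coordinate of largest absolute value gives
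$$\Omega\subset Z:=\big\{V\in\mathscr I:\ u=0,\ |V(i)|\le3\zeta/(1-\lambda)^2\text{ for all ring states }i\big\}.$$
On $Z$, the symmetric part of $A$ is $(\sigma\gamma/4)I+O(\zeta)$. The matrix $G$ is bounded uniformly in $\zeta$, and the differences in (H3) are $O(\zeta)$. So Lemma 4 applies for small $\zeta$.

Therefore, wp1, $\Omega$ contains a solution of the ODE that starts with $u\ne0$. This solution keeps $u\neq0$, because $\{u=0\}$ is invariant. The rest of the proof concerns this solution, with time rescaled so that $\dot V=F(V)/\sigma$.

**The ring values keep moving:** One has $\dot v=F^0(v)+O(\zeta)$. The $u$-component of the error term is $O(\zeta|u(v)|)$, because it is smooth and vanishes both at $\zeta=0$ and at $u=0$.

From now on, let $u$ and $s$ refer to $v$, and put $\Lambda=\log|u|-K|s|^2$. By (10),
$$\dot\Lambda\ge\frac\gamma4-C|s|+\frac{K(1-\lambda_0)}2|s|^2-C(1+K)|u|-O(\zeta),$$
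where $C$ is absolute. Choose an absolute $K$ so large that the two terms in $|s|$ sum to at least $-\gamma/16$. For small $\zeta$, it follows that $\dot\Lambda\ge\gamma/8$ whenever $|u|$ is below an absolute constant. Since $s$ is bounded, there is an absolute $c_1>0$ such that $|u|\ge c_1$ at all large times.

By Lemma 3, no solution $v^0$ of $\dot v=F^0(v)$ that starts in the compact set $\{\|v\|\le30,\ |u|\ge c_1\}$ is constant. By compactness, there is an absolute $c_2>0$ such that
$$\int_0^1\|v^0(t)-y\|_1\,dt\ge c_2$$
for all such solutions and all $y\in\mathbb R^4$.

Let $\ell_i=\lambda V(i)-V(i')$ be the expected TD error of *leave*. On a unit time interval, $v$ is within $O(\zeta)$ of a solution $v^0$, and the side values change by $O(\zeta)$. Thus, for small $\zeta$ and all large $t$,
$$\int_t^{t+1}\sum_i|\ell_i|\ \ge\ \frac{c_2}{4\sigma}. \tag{16}$$
Set $g=c_2/(200\sigma)$. This is at least $3$ when $\lambda$ is close to $1$.

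**The action *stay* becomes greedy:** Its expected TD error is
$$\ell_i'=-g-(1-\lambda)V(i')\ge-2g.$$
Suppose that $\ell_i\ge\ell_i'$ for every $i$ and at all times. Then $\ell_i\ge|\ell_i|-4g$.

By flow balance, the frequency of *leave* in $i'$ is $\zeta\omega/4$, where $\omega$ is the total frequency of the ring. For small $\zeta$, one has $1/2\le\omega\le1$. The frequency of *stay* is $e^{\ell_i'-\ell_i}\le1$ times that of *leave*. Hence
$$\dot V(i')=\frac{\zeta\omega}{4\sigma}\Big[\ell_i+e^{\ell_i'-\ell_i}\ell_i'\Big]\ge\frac{\zeta\omega}{4\sigma}\big[|\ell_i|-6g\big].$$
By (16), over every late unit interval the sum $\sum_iV(i')$ increases by at least
$$\frac{\zeta}{4\sigma}\Big[\frac{c_2}{8\sigma}-24g\Big]=\frac{\zeta g}{4\sigma}>0.$$
This contradicts boundedness.

So *stay* is strictly greedy in some side state at some point of $\Omega$. By (G), it is delivered infinitely often. A policy that stays in $i'$ has value $-g/(1-\lambda)$ there, while $V^*(i')\ge0$. Its loss is therefore at least
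$$\frac g{1-\lambda}=\frac{c_2}{2000\,(1-\lambda)^2}.\qquad\square$$

To interpret the scale, divide the rewards and the temperature in this example by $g$. The rewards then lie in $[-1,1]$, and a policy that is greedy at an equilibrium loses $O(1)$. The algorithm nevertheless delivers, infinitely often, a policy that loses at least $1/(1-\lambda)$.

## 6 CONCLUSIONS

Under Boltzmann selection, averaging the actor's TD errors has two costs. The first is a bias, whose exact worst case for the delivered policy is $\lambda W_m/(1-\lambda)$. The second is a loss of stability, which is possible exactly when $\lambda>\lambda_m$. It can occur with probability one in a tabular problem with a unique equilibrium, and it can increase the loss by a factor of order $1/(1-\lambda)$.

Three questions are not settled here: (i) the threshold when the critic is as fast as the actor or faster, (ii) the best constant in the quadratic loss bound and its dependence on $m$, and (iii) whether the quadratic loss can occur at all large iterations rather than infinitely often.

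## REFERENCES

Asadi, K., and M. L. Littman. 2017. "An Alternative Softmax Operator for Reinforcement Learning". In *Proceedings of the 34th International Conference on Machine Learning*, 243–252.

Barto, A., R. Sutton, and C. Anderson. 1983. "Neuronlike Adaptive Elements That Can Solve Difficult Learning Control Problems". *IEEE Transactions on Systems, Man, and Cybernetics* 13(5):834–846.

Benaïm, M. 1999. "Dynamics of Stochastic Approximation Algorithms". In *Séminaire de Probabilités XXXIII*, 1–68. Springer.

Benveniste, A., M. Métivier, and P. Priouret. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bertsekas, D., and J. Tsitsiklis. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

Bhatnagar, S., V. S. Borkar, and S. Guin. 2023. "Actor-Critic or Critic-Actor? A Tale of Two Time Scales". arXiv:2210.04470.

Borkar, V. 2009. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Springer.

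Brandière, O., and M. Duflo. 1996. "Les algorithmes stochastiques contournent-ils les pièges?". *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 32(3):395–427.

Chen, Y. 2026. "Scalar-Stepsize Nonuniform Monte Carlo Optimistic Policy Iteration". arXiv:2606.15978.

de Farias, D. P., and B. Van Roy. 2000. "On the Existence of Fixed Points for Approximate Value Iteration and Temporal-Difference Learning". *Journal of Optimization Theory and Applications* 105(3):589–608.

Elfwing, S., E. Uchibe, and K. Doya. 2018. "Sigmoid-Weighted Linear Units for Neural Network Function Approximation in Reinforcement Learning". *Neural Networks* 107:3–11.

Gosavi, A. 2020. "The Actor-Critic Algorithm for Infinite Horizon Discounted Cost Revisited". In *Proceedings of the 2020 Winter Simulation Conference*.

Konda, V., and V. S. Borkar. 1999. "Actor-Critic-Type Learning Algorithms for Markov Decision Processes". *SIAM Journal on Control and Optimization* 38(1):94–123.

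Konda, V., and J. Tsitsiklis. 2004. "Convergence Rate of Linear Two-Time-Scale Stochastic Approximation". *Annals of Applied Probability* 14(2):796–819.

Lawhead, R., and A. Gosavi. 2019. "A Bounded Actor-Critic Reinforcement Learning Algorithm Applied to Airline Revenue Management". *Engineering Applications of Artificial Intelligence* 82:252–262.

Li, H., and W. T. Huh. 2011. "Pricing Multiple Products with the Multinomial Logit and Nested Logit Models: Concavity and Implications". *Manufacturing & Service Operations Management* 13(4):549–563.

Littman, M. L. 1996. *Algorithms for Sequential Decision Making*. Ph.D. thesis, Brown University.

Mehta, P., and S. Meyn. 2026. "Optimistic Training and Convergence of Q-Learning – Extended Version". arXiv:2602.06146.

Nachum, O., M. Norouzi, K. Xu, and D. Schuurmans. 2017. "Bridging the Gap Between Value and Policy Based Reinforcement Learning". arXiv:1702.08892.

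Oliviers, O., and G. Vinnicombe. 2026. "Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts". arXiv:2606.15247.

Pan, L., Q. Cai, Q. Meng, W. Chen, and L. Huang. 2020. "Reinforcement Learning with Dynamic Boltzmann Softmax Updates". In *Proceedings of the 29th International Joint Conference on Artificial Intelligence*.

Pemantle, R. 1990. "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations". *Annals of Probability* 18(2):698–712.

Perkins, T., and D. Precup. 2002. "A Convergent Form of Approximate Policy Iteration". In *Advances in Neural Information Processing Systems 15*.

Scherrer, B., and B. Lesner. 2012. "On the Use of Non-Stationary Policies for Stationary Infinite-Horizon Markov Decision Processes". In *Advances in Neural Information Processing Systems 25*.

Schweitzer, P. J. 1971. "Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming". *Journal of Mathematical Analysis and Applications* 34(3):495–501.

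Singh, S., and R. Yee. 1994. "An Upper Bound on the Loss from Approximate Optimal-Value Functions". *Machine Learning* 16(3):227–233.

Song, Z., R. Parr, and L. Carin. 2019. "Revisiting the Softmax Bellman Operator: New Benefits and New Perspective". In *Proceedings of the 36th International Conference on Machine Learning*.
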